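# A Sharp Affinity Threshold for Work Extraction from Noisy Harmonic Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probe in a harmonic trap of fluctuating stiffness receives work from two sources: the stiffness noise, and the stage that moves the trap. We ask when the stage can draw on the noise without measuring anything. For an overdamped probe and a non-negative stiffness set by an autonomous, stationary, finite Markov chain, we prove that no protocol extracts work on average unless some self-avoiding path or simple cycle of the chain produces more than $2\pi k_{\rm B}$ of entropy. Extraction therefore requires a cycle affinity above $2\pi$ on a ring, and a driving force above $\pi$ on any network driven at a single link. All three constants are best possible. No such threshold exists in terms of the largest cycle affinity of a general network. The proof also gives a sharp affinity bound on the autocorrelation function of any non-negative observable of such a chain.

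## Introduction

Can noise in a controller be put to use by an agent who cannot observe it? A Brownian probe in a harmonic trap of fixed stiffness is a passive load: starting from equilibrium, every motion of the trap costs work on average [1]. A fluctuating stiffness supplies energy to the probe even when the trap is at rest [2,3]. Cocconi, Alston and Bertrand [4] showed that this steady expense makes protocols of finite duration optimal. Their cost is the sum of the work done by the noise and the work done in translating the trap. The two are paid by different agents, and it is natural to ask whether the second can be negative.

Negative friction is a known signature of active media, from hair bundles [5] to probes coupled to driven chemical reactions [6]. Separately, the affinity of a Markov network is known to bound the coherence of its oscillatory modes [7–9] and the asymmetry of its cross-correlations [8,10], while its entropy production rate bounds peaks in power spectra [11]. The closest result to ours is due to Ohga, Ito and Kolchinsky [8]: the ratio of frequency to decay rate of any mode is at most the largest cycle affinity divided by $2\pi$. This does not decide our question. As we shall see, work can be extracted when the spectrum is entirely real, and also when every cycle affinity is arbitrarily small.

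Here we show that extraction has a finite threshold, set by the entropy that the controller produces along *paths* as well as cycles. We keep the transport model of Ref. [4], with non-negative stiffnesses, and make no assumption on the switching speed. If no self-avoiding path or simple cycle produces more than $2\pi$, in units of $k_{\rm B}$, the stage cannot gain, whatever the number of states, the topology and the rates. We then construct controllers that deliver work arbitrarily close above this threshold. The same constructions settle the sharp threshold for rings and for networks with one driven link.

## Probe transport

The probe follows

$$\dot x=-k(t)\,[x-\lambda(t)]+\sqrt{2D}\,\eta(t),\tag{1}$$

with $\eta$ a unit white noise. The controller is a stationary irreducible Markov chain on finitely many states, independent of $\eta$. It jumps from $l$ to $j$ at rate $\mathsf M_{jl}$, the columns of $\mathsf M$ sum to zero, and its stationary law is $p$. Every link can be crossed in both directions.

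In state $j$ the stiffness is $k_j\ge0$. The $k_j$ need not be distinct, and at least one is positive. We write $\mathsf K={\rm diag}(k_j)$. The protocol is deterministic, with $\lambda(0)=0$ and $\dot\lambda$ square integrable, and the probe starts in the steady state at $\lambda=0$.

The work functional of Ref. [4] splits as

$$W=\int_0^T\!{\rm d}t\;\dot\lambda\,k\,(\lambda-x)+\int_0^T\!{\rm d}t\;\frac{\dot k}{2}(\lambda-x)^2 .\tag{2}$$

We call the mean of the first term the *stage work*, $\overline W_{\rm s}$. The trap is *passive* if $\overline W_{\rm s}\ge0$ for every protocol and every $T$.

### Friction spectrum

Let $U_j(t)$ be the mean of $x(t)$ times the indicator of state $j$. By symmetry $U(0)=0$, and Eq. (1) gives

$$\dot U=(\mathsf M-\mathsf K)U+\lambda\,\mathsf Kp .\tag{3}$$

The matrix $\mathsf M-\mathsf K$ generates an irreducible chain with killing, so its exponential is non-negative and decays exponentially. Define

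$$G(t)=\mathbf 1^{\sf T}e^{(\mathsf M-\mathsf K)t}\mathsf Kp,\qquad \Phi(t)=-\dot G(t)=\mathbf 1^{\sf T}\mathsf Ke^{(\mathsf M-\mathsf K)t}\mathsf Kp\ \ge0 .\tag{4}$$

Since $(\mathsf K-\mathsf M)p=\mathsf Kp$, both $G(t)$ and $t\Phi(t)$ are probability densities on $t>0$.

The mean position is the convolution $G*\lambda$. The mean force is its time derivative, $G*\dot\lambda$. Hence

$$\overline W_{\rm s}=\frac12\int_0^T\!\!\int_0^T\!{\rm d}t\,{\rm d}t'\,G(|t-t'|)\dot\lambda(t)\dot\lambda(t')=\int_{-\infty}^{\infty}\frac{{\rm d}\omega}{2\pi}\,\gamma(\omega)\left|\int_0^T\!{\rm d}t\,\dot\lambda\,e^{{\rm i}\omega t}\right|^2,\tag{5}$$

where the friction felt by the stage is

$$\gamma(\omega)=\int_0^\infty\!{\rm d}t\,G(t)\cos\omega t=\int_0^\infty\!{\rm d}t\,\Phi(t)\frac{\sin\omega t}{\omega}=\frac{{\rm Im}\,\hat\Phi(-{\rm i}\omega)}{\omega}.\tag{6}$$

Here $\hat\Phi(s)=\mathbf 1^{\sf T}\mathsf K(s+\mathsf K-\mathsf M)^{-1}\mathsf Kp$ is the Laplace transform of $\Phi$. Note that $\gamma\le1$, and that $\gamma(0)=1$: under steady dragging the stage feels only the bare friction.

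### Optimal control

Consider moving the trap to $\lambda_T\ne0$ with least stage work. There are two cases.

If $\gamma\ge0$ everywhere, the trap is passive. Each protocol has strictly positive cost, because the Fourier transform in Eq. (5) equals $\lambda_T$ at $\omega=0$. Constant speed costs at most $\lambda_T^2/T$. The infimum is thus zero and is approached quasistatically, and no protocol of finite duration attains it.

If $\gamma(\omega)<0$ at some frequency, then $\lambda=\sin\omega t$, run for a whole number of periods, costs $\frac12\omega^2\gamma(\omega)T+\mathcal O(1)$. This is negative for long enough runs. Adding a large multiple of such a run to any protocol shows that $\overline W_{\rm s}$ is unbounded below for every sufficiently large $T$. The energy is supplied by the second term of Eq. (2).

The second case does occur. Take one "lit" state of stiffness $\kappa$, left at rate $\Gamma$, followed in a one-way ring by $m$ "dark" states of zero stiffness, each left at rate $m$. Then

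$$\hat\Phi(s)=\frac{\kappa^2/(1+\Gamma)}{s+\kappa+\Gamma\,[1-(1+s/m)^{-m}]} .\tag{7}$$

Sending $\kappa$, $\Gamma$ and $m$ to infinity in that order gives $\gamma(\omega)\to\sin\omega/\omega$. Adding small reverse rates changes $\gamma$ arbitrarily little. By Eq. (6), every controller obeys $\gamma\ge\min_y(\sin y/y)\approx-0.217$, so these strongly driven rings approach the most negative friction possible. We now determine how weak the driving can be.

## Affinity threshold

Let $J_{jl}=\mathsf M_{jl}p_l$ be the stationary flux from $l$ to $j$. The entropy produced by the controller in a step $j\to l$ is $\ln(J_{lj}/J_{jl})$. We define the *path affinity*

$$\mathcal A=\max\sum_{\text{steps }j\to l}\ln\frac{J_{lj}}{J_{jl}},\tag{8}$$

with the maximum taken over all oriented self-avoiding paths and simple cycles. This is a property of the controller alone. For instance, the two-state intermittent trap of Ref. [4] has $\mathcal A=0$, although it dissipates through the probe.

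On a ring the net current is uniform, so all steps in one direction produce entropy of the same sign. Therefore $\mathcal A=|F|$, where $F$ is the usual cycle affinity.

For a general network, write $\ln(\mathsf M_{lj}/\mathsf M_{jl})=E_j-E_l+f_{j\to l}$ with energies $E$ and antisymmetric driving forces $f$. Let $F_{\rm tot}$ be the sum of $|f|$ over all links. Maes and Netočný [12, Corollary II.2] proved that $\ln(p_l/p_j)$ lies between the smallest and largest sums of log rate ratios along self-avoiding paths from $j$ to $l$. The entropy produced along a path is therefore at most the difference of the sums of $f$ along two such paths. Along a cycle it is at most $F_{\rm tot}$. Hence

$$\mathcal A\le2F_{\rm tot}.\tag{9}$$

It takes no extra effort to work at complex frequency. For $\omega>0$ and real $\sigma$, set

$$s=\sigma-{\rm i}\omega=|s|e^{-2{\rm i}\phi},\qquad\tau=\cot\phi=\frac{\sigma+\sqrt{\sigma^2+\omega^2}}{\omega},\tag{10}$$

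with $0<\phi<\pi/2$. We assume that $s$ is not an eigenvalue of $\mathsf M-\mathsf K$, which is automatic for $\sigma\ge0$. Our main result is

$$\boxed{\ \mathcal A\le2\pi\tau\quad\Longrightarrow\quad{\rm Im}\,\hat\Phi(s)\ge0 .\ }\tag{11}$$

At $\sigma=0$ we have $\tau=1$. By Eqs. (5), (6) and (9), *the trap is passive whenever $\mathcal A\le2\pi$. In particular, it is passive for every ring with $|F|\le2\pi$, and for every network with $F_{\rm tot}\le\pi$.*

The case $\mathcal A=0$ is classical, since detailed balance makes $\Phi$ a positive mixture of decaying exponentials [13]. The rest of this section proves Eq. (11) in general.

### Reduction to planar geometry

Define $z_j$ by $p_jz_j=[(s+\mathsf K-\mathsf M)^{-1}\mathsf Kp]_j$. Using $\mathsf Mp=0$, we find

$$\sum_{l\ne j}J_{jl}(z_j-z_l)=p_j\,[k_j(1-z_j)-sz_j],\qquad\hat\Phi(s)=\sum_jp_jk_jz_j .\tag{12}$$

We treat complex numbers as plane vectors, with $\xi\cdot z={\rm Re}(\bar\xi z)$. We will show that if $\mathcal A\le2\pi\tau$, then for *any* points $z_j$ there are vectors $\xi_j$ such that

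$$\xi_j\cdot z_j\ge0,\qquad\xi_j\cdot(sz_j)\ge0,\qquad{\rm Re}\,\xi_j\le{\rm Im}\,z_j\tag{13a}$$

at every state, and

$$(J_{lj}\xi_l-J_{jl}\xi_j)\cdot(z_l-z_j)\ge0\tag{13b}$$

on every link.

This suffices. Take the scalar product of the first equation in (12) with $\xi_j$ and sum over $j$. The left-hand side becomes the sum of the expressions (13b) over links. Since $k_j\ge0$, Eq. (13a) then gives

$$0\le\sum_jp_j\big[k_j\,{\rm Re}\,\xi_j-k_j\,\xi_j\cdot z_j-\xi_j\cdot(sz_j)\big]\le{\rm Im}\,\hat\Phi(s).\tag{14}$$

We seek $\xi_j=c_j\Psi(z_j)$, with a nonlinear field $\Psi$ and scalar weights $c_j$. Testing against a nonlinear function of the solution is a familiar route to sharp sector estimates for symmetric Markov semigroups [14,15]. Here $\Psi$ has a jump along a half-line, which together with the weights will absorb the irreversibility.

### A test field

Write $z=X+{\rm i}Y=re^{{\rm i}\theta}$ with $0<\theta<2\pi$, so that the plane is cut along $[0,\infty)$. With $b=e^{2\pi\tau}$ and $\psi=e^{2\tau(\theta-\phi)}$, define

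$$\Psi(z)=\begin{cases}Y+{\rm i}(2\tau Y-X),&0<\theta\le\phi,\\[2pt] {\rm i}e^{-2{\rm i}\phi}\,\psi\,z,&\phi\le\theta\le\phi+\pi,\\[2pt] b\,[Y+{\rm i}(2\tau Y-X)],&\phi+\pi\le\theta<2\pi .\end{cases}\tag{15}$$

The formulae agree at $\theta=\phi$, where they give ${\rm i}re^{-{\rm i}\phi}$, and at $\theta=\phi+\pi$, where they give $-b\,{\rm i}re^{-{\rm i}\phi}$. Thus $\Psi$ is continuous off the cut. Using $1+2\tau\cot2\phi=\tau^2$, one finds:

| | first sector | middle sector |
|---|---|---|
| $\Psi\cdot z$ | $2\tau Y^2$ | $\psi r^2\sin2\phi$ |
| $\Psi\cdot(e^{-2{\rm i}\phi}z)$ | $(X-\tau Y)^2\sin2\phi$ | $0$ |
| ${\rm d}\Psi\cdot{\rm d}z$ | $2\tau\,({\rm d}Y)^2$ | $\psi\,({\rm d}r+\tau r\,{\rm d}\theta)^2\sin2\phi$ |

The entries for the third sector are $b$ times those for the first. Off the cut we therefore have $\Psi\cdot z>0$, $\Psi\cdot(sz)\ge0$ and ${\rm d}\Psi\cdot{\rm d}z\ge0$.

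We also need

$$c\,{\rm Re}\,\Psi(z)\le Y\qquad\text{for all }c\in[1/b,1].\tag{16}$$

This is immediate in the first sector, where $Y>0$, and in the third, where $Y<0$. In the middle sector ${\rm Re}\,\Psi=\psi r\sin(2\phi-\theta)$, and it is enough to check the two extreme values of $c$. Let

$$h(\beta)=e^{-\tau\beta}\sin(\phi+\beta)-e^{\tau\beta}\sin(\phi-\beta).$$

Then $h(0)=0$ and $h'(\beta)=2\sinh(\tau\beta)\sin\beta/\sin\phi$, so $h\ge0$ on $[0,\pi]$. At $\theta=\phi+\beta$ we have $Y-{\rm Re}\,\Psi=re^{\tau\beta}h(\beta)$. At $\theta=\phi+\pi-\beta$ we have $Y-b^{-1}{\rm Re}\,\Psi=re^{-\tau\beta}h(\beta)$. This proves Eq. (16). Any weights $c_j\in[1/b,1]$ consequently satisfy Eq. (13a).

Since $\Psi$ is homogeneous of degree one, the ratio $\mu=\Psi\cdot({\rm i}z)/(\Psi\cdot z)$ is a continuous function of $\theta$ alone. The function $N(z)=\ln r+\int_\pi^\theta\mu$ is well defined off the cut and obeys ${\rm d}N=\Psi\cdot{\rm d}z/(\Psi\cdot z)$.

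Now take two points $z,z'$ off the cut. Put $\Delta=z'-z$ and $g(t)=\Psi(z+t\Delta)\cdot\Delta$ for $0\le t\le1$. We claim that

$$g(0)>0\ \Longrightarrow\ g(1)\ge g(0),\ \text{ and either }\ N(z')>N(z)\ \text{ or }\ g(1)\ge b\,g(0).\tag{17}$$

The segment cannot contain the origin, for then $\Delta$ would be a negative multiple of $z$ and $g(0)<0$. Away from the cut, $g$ is continuous and non-decreasing, because ${\rm d}\Psi\cdot{\rm d}z\ge0$. If the segment misses the cut, $g$ stays positive and $N$ increases strictly.

Otherwise the segment crosses the cut once, transversally, at some $X>0$. The limits of $g$ on the upper and lower sides are $-X\,{\rm Im}\,\Delta$ and $-bX\,{\rm Im}\,\Delta$. As $g$ is positive on arrival, ${\rm Im}\,\Delta<0$. The crossing is therefore downwards and multiplies $g$ by $b$. This proves Eq. (17).

### Choice of weights

Suppose first that no $z_j$ lies on the cut. For neighbouring states, draw an arrow from $j$ to $l$ if $g(0)>0$ on the segment from $z_j$ to $z_l$. By Eq. (17), a link carries at most one arrow.

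Condition (13b) reads $J_{lj}c_l\,g(1)\ge J_{jl}c_j\,g(0)$. On a link with no arrow we have $g(0)\le0\le g(1)$, so it holds for all positive weights. On an arrow from $j$ to $l$ it is equivalent to

$$\ln c_l-\ln c_j\ \ge\ \ell_{j\to l}\equiv\ln\frac{J_{jl}}{J_{lj}}-\ln\frac{g(1)}{g(0)} .\tag{18}$$

We regard $\ell_{j\to l}$ as the length of the arrow. Its first term is the entropy produced by the reverse step, and the logarithm subtracted from it is non-negative. Every self-avoiding chain of arrows thus has length at most $\mathcal A$.

Around a simple cycle of arrows, $N$ cannot increase at every step. By Eq. (17), some arrow of the cycle has $g(1)/g(0)\ge b$. The cycle therefore has length at most $\mathcal A-2\pi\tau\le0$.

We can now use the standard longest-path solution of difference constraints. Let $v_l$ be the greatest length of a chain of arrows ending at $l$, the empty chain included. Removing a cycle never shortens a chain, so the maximum is attained on a self-avoiding one, and $0\le v_l\le2\pi\tau$. By construction $v_l\ge v_j+\ell_{j\to l}$. The weights $c_l=e^{v_l}/b$ lie in $[1/b,1]$ and satisfy Eq. (18). This establishes Eqs. (13a) and (13b).

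If some $z_j$ lie on the cut, approximate them by points off it. The resulting vectors $\xi_j$ are bounded, so a subsequence converges, and inequalities (13a) and (13b) survive the limit. The proof of Eq. (11) is complete.

### Extension to autocorrelation functions

The uncentred autocorrelation $C(t)=\langle k(0)k(t)\rangle$ has Laplace transform $\hat C(s)=\mathbf 1^{\sf T}\mathsf K(s-\mathsf M)^{-1}\mathsf Kp$. It obeys Eq. (12) with $k_j(1-z_j)$ replaced by $k_j$. This only removes the term $k_j\,\xi_j\cdot z_j$ from Eq. (14), so the bound also holds for $\hat C$.

The probe plays no role in this statement. *For any non-negative observable $k$ of the chain and any $\sigma,\omega>0$,*

$$\int_0^\infty\!{\rm d}t\,e^{-\sigma t}\,C(t)\sin\omega t<0\quad\Longrightarrow\quad\mathcal A>2\pi\,\frac{\sigma+\sqrt{\sigma^2+\omega^2}}{\omega}.\tag{19}$$

## Controllers near the threshold

Any positive weights $p_j$, together with fluxes whose inflow and outflow balance at each state, define a controller through $\mathsf M_{jl}=J_{jl}/p_l$. We need not normalise $p$, since this does not affect the sign of ${\rm Im}\,\hat\Phi$. Affinities depend only on the fluxes. Rescaling time changes $|s|$ freely, so only $\tau$ matters.

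All our constructions contain a *delay line*: dark states $1,\dots,m$ of unit weight, with unit flux each way between neighbours. Let $\mathsf H$ be the Laplacian of this path and $\mathsf R=(\mathsf H+s)^{-1}$. Writing $s=4\sinh^2(q/2)$, substitution shows that

$$\mathsf R_{j1}=\frac{\cosh[(m+\frac12-j)q]}{2\sinh(mq)\sinh(q/2)},$$

and in particular

$$\mathsf R_{11}=\mathsf R_{mm}=\frac{\coth(mq)\coth(q/2)-1}{2},\qquad\mathsf R_{1m}=\mathsf R_{m1}=\frac{\coth(q/2)}{2\sinh mq}.\tag{20}$$

Take $m\ge2$ with $\tau\tan(\pi/2m)<1$, and choose $q=\alpha-{\rm i}\pi/m$ with $\tanh(\alpha/2)=\tau\tan(\pi/2m)$. Then $\arg s=-2\phi$, as required. Moreover $\sinh mq=-\sinh m\alpha$ and $\coth mq=\coth m\alpha$.

For $\rho>1$, and with $e_j$ the coordinate vectors, it follows that

$$Q\equiv{\rm Im}\big[(e_1+\rho e_m)^{\sf T}\mathsf R\,(\rho e_1+e_m)\big]=\frac{\rho\sin(\pi/m)}{\cosh\alpha-\cos(\pi/m)}\;\frac{\cosh m\alpha-\cosh(\ln\rho)}{\sinh m\alpha}.\tag{21}$$

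Thus $Q<0$ exactly when

$$2\ln\rho>\mathcal A_m\equiv4m\,{\rm artanh}\Big(\tau\tan\frac{\pi}{2m}\Big).\tag{22}$$

As $m\to\infty$, $\mathcal A_m\to2\pi\tau$. We fix $m$ and $\rho$ satisfying Eq. (22), let $\epsilon$ be small, and put $I=\epsilon(\rho-1)$.

### Intermittent trap on a ring

Close the line through one lit state $0$. Give the steps $0\to1$ and $m\to0$ flux $\epsilon\rho$, and their reverses flux $\epsilon$. Raising the forward fluxes of the line to $1+I$ restores balance. The cycle affinity is $F=2\ln\rho+\mathcal O(\epsilon)$.

On the line, Eq. (12) gives $z=\epsilon z_0[\mathsf R+\mathcal O(\epsilon)](\rho e_1+e_m)$. At the lit state it reads

$$[p_0k_0+p_0s+\epsilon(1+\rho)]\,z_0-\epsilon(z_1+\rho z_m)=p_0k_0 .\tag{23}$$

Hence ${\rm Im}\,\hat\Phi(s)$ has the sign of $p_0\omega+\epsilon^2[Q+\mathcal O(\epsilon)]$. This is negative for small $\epsilon$ and $p_0\ll\epsilon^2$, whatever the stiffness $k_0>0$. The same holds for $\hat C$, which only lacks the real term $p_0k_0$ in the bracket.

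Adjusting $\rho$ by $\mathcal O(\epsilon)$, we can give $F$ any prescribed value above $\mathcal A_m$. *The constants in Eqs. (11) and (19) are therefore best possible for every $\tau$ to which they apply. In particular, for every $F>2\pi$ some intermittent trap on a ring of affinity $F$ delivers work to the stage.* Four states already suffice once $F>\mathcal A_3=6\ln(2+\sqrt3)\approx7.90$.

These controllers have no oscillatory mode. As $p_0\to0$, $m$ eigenvalues of $\mathsf M$ tend to those of a real matrix $-\mathsf H+\mathcal O(\epsilon)$. The spectrum of $\mathsf H$ is real and simple, so these $m$ eigenvalues are real for small $\epsilon$ and $p_0$. The one remaining eigenvalue is then real as well.

### A single driven link

The last two constructions use *fast* states, with $p_j\to0$, and dark *slow* states, with $p_j\to\infty$. On lit states we hold $p_jk_j=1$, so that $\hat\Phi$ is a positive multiple of the sum of the lit $z_j$.

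After division by $p_j$, the equation of a slow state tends to $sz_j=0$. In both constructions the limiting linear system is invertible at $\epsilon=0$, hence also for small $\epsilon$. A strict inequality for its solution therefore persists at finite weights.

Attach two fast lit states $A$ and $B$ to the line. Give $A\to1$ and $m\to B$ flux $\epsilon\rho$, and their reverses flux $\epsilon$. Add two slow states along the routes $m\to S\to A$ and $B\to S'\to1$, with flux $\sqrt\epsilon+I$ forwards and $\sqrt\epsilon$ backwards on each link. Raise the forward fluxes of the line to $1+2I$.

With $d=1+\sqrt\epsilon+\epsilon\rho$, Eq. (12) gives

$$z_A=\frac{1+\epsilon z_1}{d},\qquad z_B=\frac{1+\epsilon\rho z_m}{d},\tag{24}$$

while on the line $z=\epsilon\,\mathsf R(\rho e_1+e_m)+o(\epsilon)$. Thus ${\rm Im}(z_A+z_B)=\epsilon^2[Q+o(1)]<0$.

This network has three simple cycles. The two that traverse the line have the same affinity, $F=\ln\rho+o(1)$, and so the third has affinity zero. If the link between states $1$ and $2$ is deleted, the remaining rates satisfy detailed balance by Kolmogorov's criterion. The controller is therefore driven by a force $F$ on that link alone.

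Equation (22) at $\tau=1$ now shows that *for every $F>\pi$, some network driven by a force $F$ at a single link delivers work to the stage.* The factor of two in Eq. (9) is attained in the limit: the path from $A$ to $B$ along the line produces entropy $2F+o(1)$.

### Extension to weakly driven cycles

Finally, we show that paths cannot be dropped from Eq. (8), whatever the constant. Take fast states $A_0,\dots,A_n$, of which only $A_0$ is lit. Join consecutive ones in triangles $A_{l-1}\to A_l\to S_l\to A_{l-1}$ through slow states $S_l$, with forward flux $\rho^{2/n}$ and backward flux $1$ on each link.

On the states $A_l$, Eq. (12) takes the form $\mathsf Lz=e_0$. The matrix $\mathsf L$ is real, tridiagonal and strictly diagonally dominant with positive diagonal. Its subdiagonal entries are $-\rho^{2/n}$ and its superdiagonal entries are $-1$. With $\nu=\rho/\det\mathsf L>0$, Cramer's rule gives $(\mathsf L^{-1})_{n0}=\nu\rho$ and $(\mathsf L^{-1})_{0n}=\nu/\rho$.

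Now join $A_n$ to state $1$ of the undriven line with flux $\epsilon$ each way. Join state $m$ to a fast lit state $B$ with flux $\epsilon\nu$ each way. On the line $z=\epsilon\nu\,\mathsf R(\rho e_1+e_m)+o(\epsilon)$, and so

$${\rm Im}(z_{A_0}+z_B)=\epsilon\nu\,{\rm Im}\Big(\frac{z_1}{\rho}+z_m\Big)+o(\epsilon^2)=\frac{\epsilon^2\nu^2}{\rho}\,[Q+o(1)]<0 .\tag{25}$$

The only cycles are the triangles, each of affinity $(6/n)\ln\rho$. Since $n$ is arbitrary, *work can be extracted from controllers in which every cycle affinity is as small as we please.*

## Conclusion

We have separated the two contributions to the work of a noisy harmonic trap and asked when the stage can profit from the noise. For non-negative stiffness and an autonomous finite-state controller, neither dissipation nor broken detailed balance is enough. The path affinity must exceed $2\pi$, and no larger constant is valid. Up to this threshold the stage does best by moving quasistatically, so the finite optimal durations of Ref. [4] disappear when the noise is not charged for.

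The condition is necessary for a given controller, not sufficient. Our examples close to the threshold have a small gain and widely separated rates, and we have not shown that $\mathcal A_m$ is optimal for a fixed number of states. The largest gain available at a given $\mathcal A>2\pi$ remains open. We know only that it tends to $-\min_y(\sin y/y)\approx0.217$ times the bare friction as $\mathcal A\to\infty$.

Equation (19) applies beyond traps. It turns the sign of one integral of a single non-negative signal, such as a fluorescence intensity, into a sharp lower bound on hidden driving. It can do so even when every relaxation rate is real and bounds based on oscillatory modes give nothing.
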